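\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,mathrsfs,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bTheta}{\boldsymbol{\Theta}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\dif}{\,\mathrm{d}}

\title{Risk-sensitive adaptive robust control over a finite horizon:\\
a short proof of the Bellman principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\footnotesize
\noindent\begin{tabular}{l@{\ \ }p{360pt}}
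\hline\\[-.2em]
\textsc{Abstract}: & Bielecki, Chen and Cialenco proved that the adaptive robust Bellman
equations solve a finite horizon risk-sensitive control problem with finitely many actions,
bounded rewards, a noise density that is continuous in a parameter from a compact set, and
compact, upper hemi-continuous confidence regions. We give a short, self-contained proof.
Hitting times of a Peano curve reduce the adversary's choices to a countable list, after which
two inequalities finish the argument. The proof uses no measurable selection theorem, no
analytic sets and no semi-continuity of value functions. It also shows that the dynamics and
the rewards need only be Borel measurable.\\[1em]
\textsc{Keywords}: & adaptive robust control, risk-sensitive criterion, Bellman equations,
confidence regions, Peano curve.\\[.5em]
\textsc{MSC2020}: & 49L20, 90C40, 93E20, 28B20\\[1em]
\hline
\end{tabular}}

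\section{Introduction}

The purpose of this note is to give an elementary proof of the main theorem of Bielecki, Chen
and Cialenco \cite[Theorem~3.5]{BCC}. That theorem concerns a finite horizon
\textit{risk-sensitive control problem}, with finitely many actions and bounded rewards, in
which the density of the noise depends continuously on an unknown parameter. Following the
\textit{adaptive robust} approach of \cite{BCCCJ}, an adversary picks the parameter at each
date from a compact confidence region, which depends upper hemi-continuously on the current
estimate. The theorem states that the Bellman equations give the value of this problem, and
that their maximizers form an optimal policy.

Robust dynamic programming on countable state spaces, where measurability is not an issue, was
developed by Iyengar \cite{Iyengar}. On Borel spaces the difficulty is that the adversary
minimizes over an uncountable set that moves with the state. One has to show that the infimum
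is measurable, and that a measurable strategy comes close to it. In \cite{BCC} this is done
with lower semi-continuous and lower semi-analytic functions and with universally measurable
selectors, by means of seven results from \cite[Chapter~7]{BS}. The closest other treatment
that we know of is by B\"auerle and Glauner \cite[Section~3]{BG}, who build on the minimax
framework of \cite{GHH} and invoke general optimal selection theorems. The more recent proofs
in \cite[Theorem~3.1]{NS} and \cite[Theorem~2.7]{HMPY} use Berge's maximum theorem, and they
require the uncertainty sets to be continuous in the state.

The quickest route that these works suggest for our problem is to quote
\cite[Proposition~7.33]{BS}, or the measurable maximum theorem \cite[Theorem~18.19]{AB}, and
then run a verification argument. This leaves the difficulty inside the quoted result. The
measurable maximum theorem, for instance, is proved in four stages: a selector is built by
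successive approximation; a dense sequence of selectors is derived from it; the set of
minimizers is shown to depend measurably on the state; and a selector of that set is taken.

In contrast, we replace the first two stages by one formula, and we do not need the last two.
Run a Peano curve through the parameter space, starting at a rational time, and stop it when it
first enters the confidence region. The stopping point is a Borel function of the state,
directly by the definition of upper hemi-continuity, and the points obtained in this way are
dense in the region. So the adversary only has to name a rational number. The infima in the
Bellman equations become countable, and a nearly worst response is the first item on a fixed
list that is bad enough. The worst-case value of a general policy, which is the source of the
analytic sets in \cite{BCC}, is never integrated.

The ingredients are classical. A dense sequence of measurable selectors is known as a Castaing
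representation \cite{Castaing}, and it is the standard tool for making an infimum countable.
The idea of selecting a point by taking its least preimage under a continuous map defined on a
subset of the line is found in McShane and Warfield \cite{MW}. Lemma~\ref{lem:cont} is
Scheff\'e's argument \cite{Scheffe}; continuity in the adversary's variable alone is also
exploited in \cite{BG}. The final comparison is the usual verification argument of dynamic
programming. Our contribution is to combine these into a complete proof of about one page.

Section~\ref{sec:model} recalls the control problem. In Section~\ref{sec:ar} we state its
adaptive robust version and our assumptions. Section~\ref{sec:bellman} contains the whole
proof.

\section{Risk-sensitive discounted control with an unknown parameter}\label{sec:model}

We keep the notation of \cite{BCC}. Fix a horizon $T\geq 1$, and put $\cT=\{0,\dots,T\}$ and
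$\cT'=\{0,\dots,T-1\}$. The parameter space $\bTheta\subset\bR^d$ is non-empty and compact,
and the action set $A$ is non-empty and finite. The controller observes an $\bR^m$-valued
noise $Z_1,Z_2,\dots$, whose law is given by an unknown member $\bP_{\theta^*}$ of a known
family $\{\bP_\theta,\ \theta\in\bTheta\}$. Under an $A$-valued control $\varphi$, the state
evolves in $\bR^n$ as
\[
X_{t+1}=S(X_t,\varphi_t,Z_{t+1}),\quad t\in\cT'.
\]
The running rewards are $r_t(x,a)$, $t\in\cT'$, and the terminal reward is $r_T(x)$. Given a
discount factor $\beta\in(0,1)$ and a risk sensitivity $\gamma$, the controller would like to
maximize
\begin{equation}\label{eq:criterion}
\frac1\gamma\ln\bE_{\bP_{\theta^*}}\exp\Big(\gamma\sum_{t=0}^{T-1}\beta^tr_t(X_t,\varphi_t)
+\gamma\beta^Tr_T(X_T)\Big).
\end{equation}
As in \cite{BCC}, we take $\gamma>0$, so that the increasing function $\gamma^{-1}\ln$ may be
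dropped. For $\gamma<0$ see Remark~\ref{rem:ext}.

\section{The adaptive robust problem and its solution}\label{sec:ar}

The controller learns about $\theta^*$ through a $\bTheta$-valued estimator
$C_{t+1}=R(t,C_t,Z_{t+1})$ and confidence regions $\tau(t,C_t)\subset\bTheta$. The augmented
state $Y_t=(X_t,C_t)$ lives in $E_Y=\bR^n\times\bTheta$, whose points we always write as
$y=(x,c)$. Its transition function and transition law are
\[
\mathbf G(t,y,a,z)=\big(S(x,a,z),R(t,c,z)\big),\qquad
Q(B\mid t,y,a,\theta)=\bP_\theta\big(\mathbf G(t,y,a,Z_{t+1})\in B\big).
\]
The following assumptions are in force for every $t\in\cT'$.
\begin{enumerate}[({A}1)]
\item The maps $S$ and $R$ are Borel, the rewards $r_t$ and $r_T$ are bounded and Borel, and
$Q(\,\cdot\mid t,y,a,\theta)$ is a Borel stochastic kernel in $(y,a,\theta)$.
\item Under $\bP_\theta$ the variable $Z_{t+1}$ has a Lebesgue density $f_Z(\cdot\,;\theta)$,
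and $f_Z(z;\cdot)$ is continuous for each $z$.
\item The sets $\tau(t,c)$ are non-empty and compact, and $\tau(t,\cdot)$ is upper
hemi-continuous: if $O$ is open in $\bTheta$, then so is
$\{c\in\bTheta:\tau(t,c)\subset O\}$.
\end{enumerate}
All of this is assumed in \cite{BCC}, the non-emptiness tacitly. That paper also requires
$S(\cdot,a,z)$ and $R(t,\cdot,\cdot)$ to be continuous, and the rewards to be continuous and
non-negative. We do not need these conditions.

A policy of the controller is a sequence $\varphi=(\varphi_t,\ t\in\cT')$ of Borel maps
$\varphi_t:E_Y\to A$. A policy of the adversary is a sequence $\psi=(\psi_t,\ t\in\cT')$ of
Borel maps $\psi_t:E_Y\to\bTheta$ with $\psi_t(y)\in\tau(t,c)$. The sets of these policies are
$\cA$ and $\bPsi$. Let $\bQ^{\varphi,\psi}_{y,t}$ be the law of the Markov chain
$(Y_t,\dots,Y_T)$ that starts at $Y_t=y$ and has transition kernels
$Q(\,\cdot\mid k,y_k,\varphi_k(y_k),\psi_k(y_k))$. For $t\in\cT$ put
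\begin{gather*}
J_t^{\varphi,\psi}(y)=\bE_{\bQ^{\varphi,\psi}_{y,t}}
\exp\Big(\gamma\sum_{k=t}^{T-1}\beta^kr_k(X_k,\varphi_k(Y_k))+\gamma\beta^Tr_T(X_T)\Big),\\
U_t(\varphi,y)=\inf_{\psi\in\bPsi}J_t^{\varphi,\psi}(y),\qquad
U^*_t(y)=\sup_{\varphi\in\cA}U_t(\varphi,y).
\end{gather*}
Only the decisions from time $t$ onwards enter $J_t^{\varphi,\psi}$, so $U_t$ and $U_t^*$ are
the functions that \cite{BCC} defines in terms of $t$-tails of policies. The \textit{adaptive
robust problem} is to find $U_0^*$ and a policy that attains it.

\subsection{The Bellman equations}\label{sec:bellman}

For $t\in\cT'$ and a bounded Borel function $v$ on $E_Y$, let
\begin{align*}
L_tv(y,a,\theta)
&=e^{\gamma\beta^tr_t(x,a)}\int_{E_Y}v(y')\,Q(\mathrm dy'\mid t,y,a,\theta)\\
&=e^{\gamma\beta^tr_t(x,a)}\int_{\bR^m}v(\mathbf G(t,y,a,z))f_Z(z;\theta)\dif z .
\end{align*}
The operator $L_t$ is linear and order preserving, and $L_tv$ is bounded and Borel by (A1).
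The adaptive robust Bellman equations read
\begin{equation}\label{eq:bellman}
W_T(y)=e^{\gamma\beta^Tr_T(x)},\qquad
W_t(y)=\max_{a\in A}\inf_{\theta\in\tau(t,c)}L_tW_{t+1}(y,a,\theta),\quad t\in\cT'.
\end{equation}
For a fixed pair of policies, conditioning on $Y_{t+1}$ gives
\begin{equation}\label{eq:J}
J^{\varphi,\psi}_T=W_T,\qquad
J^{\varphi,\psi}_t(y)=L_tJ^{\varphi,\psi}_{t+1}\big(y,\varphi_t(y),\psi_t(y)\big),
\quad t\in\cT'.
\end{equation}

Two lemmas will make the infimum in \eqref{eq:bellman} countable. The first allows us to
restrict it to any dense subset of $\tau(t,c)$.

\begin{lemma}\label{lem:cont}
If $v$ is bounded and Borel, then $L_tv(y,a,\theta)$ is continuous in $\theta$.
\end{lemma}

\begin{proof}
Let $\theta_i\to\theta$. Densities have integral one, so
\[
\int_{\bR^m}|f_Z(z;\theta)-f_Z(z;\theta_i)|\dif z
=2\int_{\bR^m}\big(f_Z(z;\theta)-f_Z(z;\theta_i)\big)^+\dif z .
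\]
The last integrand tends to zero by (A2) and is dominated by $f_Z(z;\theta)$. Hence both sides
tend to zero, and the claim follows because $v$ is bounded.
\end{proof}

The second lemma supplies the dense subsets.

\begin{lemma}\label{lem:dense}
For each $t\in\cT'$ there are Borel maps $\sigma_{t,j}:\bTheta\to\bTheta$, $j\geq1$, such that
$\{\sigma_{t,j}(c):j\geq1\}$ is a dense subset of $\tau(t,c)$ for every $c\in\bTheta$.
\end{lemma}

\begin{proof}
Take a Peano curve, that is, a continuous map of $[0,1]$ onto a cube containing
$\bTheta$.\footnote{For the cube $[0,1]^d$, Lebesgue's construction (see \cite{Sagan}) is as
follows. Send the point $\sum_{k\geq1}2e_k3^{-k}$, $e_k\in\{0,1\}$, of the Cantor set to the
point whose $i$-th coordinate has binary digits $e_i,e_{d+i},e_{2d+i},\dots$, and interpolate
linearly across the gaps.}
Traversing it back and forth gives a continuous periodic map $p:\bR\to\bR^d$ whose range
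contains $\bTheta$. For rational $s$ define the hitting time
\[
\eta_s(c)=\min\{u\geq s:\ p(u)\in\tau(t,c)\},
\]
which exists because $\tau(t,c)$ is non-empty and closed. For $b\geq s$, the set
\[
\{c:\eta_s(c)>b\}=\big\{c:\tau(t,c)\subset\bTheta\setminus p([s,b])\big\}
\]
is open by (A3), since $p([s,b])$ is compact. Thus $p\circ\eta_s$ is Borel, and
$p(\eta_s(c))\in\tau(t,c)$.

Any point of $\tau(t,c)$ is of the form $p(u)$. For rational $s\leq u$ we then have
$s\leq\eta_s(c)\leq u$, so $p(\eta_s(c))\to p(u)$ as $s\uparrow u$. We may therefore take for
$(\sigma_{t,j})_{j\geq1}$ any enumeration of the maps $p\circ\eta_s$.
\end{proof}

We can now prove the main result, which contains \cite[Theorem~3.5]{BCC}.

\begin{theorem}\label{th:main}
In the setting of Section~\ref{sec:model}, assume \textup{(A1)--(A3)}. Then
\eqref{eq:bellman} defines bounded Borel functions $W_t$, and there is $\varphi^*\in\cA$ such
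that $\varphi_t^*(y)$ attains the maximum in \eqref{eq:bellman} for all $t\in\cT'$ and
$y\in E_Y$. For every such $\varphi^*$,
\[
U_t^*(y)=W_t(y)=U_t(\varphi^*,y),\qquad t\in\cT,\ y\in E_Y .
\]
\end{theorem}

\begin{proof}
Suppose that $W_{t+1}$ is Borel and lies between two positive constants, as $W_T$ does. By
Lemmas~\ref{lem:cont} and~\ref{lem:dense},
\begin{equation}\label{eq:countable}
\inf_{\theta\in\tau(t,c)}L_tW_{t+1}(y,a,\theta)
=\inf_{j\geq1}L_tW_{t+1}\big(y,a,\sigma_{t,j}(c)\big),
\end{equation}
and the right-hand side is Borel in $y$. So $W_t$ is Borel, and it lies between two positive
constants because $r_t$ is bounded. The first maximizer in a fixed ordering of $A$ is a Borel
function of $y$. By backward induction, this proves the first assertion.

Let $\varphi^*\in\cA$ be any policy of maximizers. Fix $\varphi\in\cA$, $\psi\in\bPsi$ and
$\lambda>1$. For every action $a$, the infimum in \eqref{eq:countable} is at most $W_t(y)$,
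which is strictly less than $\lambda W_t(y)$. Hence there is a least index $j=j_t(y)$ with
\[
L_tW_{t+1}\big(y,\varphi_t(y),\sigma_{t,j}(c)\big)\leq\lambda W_t(y).
\]
For each $j$ this inequality holds on a Borel set of states $y$. So $j_t$ is Borel, and
$\widehat\psi_t(y)=\sigma_{t,j_t(y)}(c)$ defines a policy $\widehat\psi\in\bPsi$. We claim that
\begin{equation}\label{eq:two}
J_t^{\varphi^*,\psi}\geq W_t\qquad\text{and}\qquad
J_t^{\varphi,\widehat\psi}\leq\lambda^{T-t}\,W_t,\qquad t\in\cT .
\end{equation}
Both are equalities at $t=T$. If they hold at $t+1$, then \eqref{eq:J} gives
\begin{align*}
J_t^{\varphi^*,\psi}(y)&\geq L_tW_{t+1}\big(y,\varphi^*_t(y),\psi_t(y)\big)\geq W_t(y),\\
J_t^{\varphi,\widehat\psi}(y)&\leq
\lambda^{T-t-1}L_tW_{t+1}\big(y,\varphi_t(y),\widehat\psi_t(y)\big)\leq\lambda^{T-t}\,W_t(y),
\end{align*}
by the choice of $\varphi_t^*$ and of $\widehat\psi_t$, respectively. This proves
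\eqref{eq:two}.

Since $\psi$ was arbitrary, the first inequality in \eqref{eq:two} yields
$U_t(\varphi^*,y)\geq W_t(y)$. The second yields $U_t(\varphi,y)\leq\lambda^{T-t}W_t(y)$.
Letting $\lambda\downarrow1$, we obtain
\[
U_t(\varphi,y)\leq W_t(y)\leq U_t(\varphi^*,y)\leq U_t^*(y).
\]
Taking the supremum over $\varphi\in\cA$ finishes the proof.
\end{proof}

\begin{remark}\label{rem:ext}
The same argument covers two variants that \cite{BCC} mentions without proof.

(i) For $\gamma<0$ the criterion \eqref{eq:criterion} is a decreasing function of the
expectation. One therefore exchanges infima with suprema in $U_t$, $U_t^*$ and
\eqref{eq:bellman}, and minimizes over $A$. The proof applies with $\lambda\in(0,1)$,
$\lambda\uparrow1$, and the inequalities reversed.

(ii) Suppose that both players may use Borel functions of the history $h_t=(y_0,\dots,y_t)$.
Then \eqref{eq:J} becomes
$J_t(h_t)=L_t[J_{t+1}(h_t,\cdot)](y_t,\varphi_t(h_t),\psi_t(h_t))$, and $j_t$ becomes a
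function of $h_t$. Nothing else changes. So the value is still $W_t(y_t)$, and the Markovian
policy $\varphi^*$ is still optimal.
\end{remark}

\begin{remark}
In \cite[Lemma~3.3]{BCC} the functions $W_t$ are also shown to be lower semi-continuous
(l.s.c.). We have not used this, but it follows quickly when, as there,
$\mathbf G(t,\cdot,a,z)$ and the rewards are continuous. Indeed, $W_T$ is then continuous, and
if $W_{t+1}$ is l.s.c., so is $L_tW_{t+1}(\cdot,a,\cdot)$ by Fatou's lemma. Let $y_i\to y$, and
suppose that the infimum in \eqref{eq:countable} at $y_i$ is at most $b$. It is attained at
some $\theta_i\in\tau(t,c_i)$. A limit point $\theta$ of $(\theta_i)$ lies in $\tau(t,c)$ by
(A3), and $L_tW_{t+1}(y,a,\theta)\leq b$. So the infimum is l.s.c.\ in $y$, and so is its
maximum $W_t$ over the finite set $A$.
\end{remark}

\end{document}
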